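\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\va}{\mathsf{a}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\vm}{\mathsf{m}}
\newcommand{\vo}{\mathsf{o}}

\begin{document}

\title{Iteration complexity of the proximal point algorithm with multi-parameters:\\
a sharp transition from polynomial to Ackermannian}
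\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multi-parameter proximal point algorithm of Yonghong Yao and Muhammad Aslam Noor
when it is applied to $N$ linear maximal monotone operators, one at a time and in no fixed order.
We prove that it converges strongly whenever the anchor weight accumulated while all the operators
are visited tends to zero. We then locate the worst-case number of iterations needed to find an
approximate common zero. Let the anchor weights be of order $n^{-\alpha}$ and let each operator
recur within $N+n^{\theta}$ steps. The number of iterations is polynomial for $\theta<\alpha/2$,
has a primitive recursive bound for $\theta=\alpha/2$, and is infinite for $\theta\geq\alpha$.
In the whole range $\alpha/2<\theta<\alpha$ it is finite, but has no primitive recursive bound:
as a function of the accuracy it lies at level $N/2+O(1)$ of the fast-growing hierarchy.
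\end{abstract}

\section{Introduction}

Convex minimization problems and monotone variational inequalities both ask for a zero of a maximal
monotone operator on a Hilbert space $H$. The proximal point algorithm \cite{R76} looks for such a
zero by iterating the resolvents $\J_{c_n}$ of the operator. Its convergence is in general only
weak, as Osman G\"uler discovered \cite{G91}. Strong convergence can be restored by pulling the
iterates towards an anchor $u\in H$, in the manner of Halpern \cite{H67}. Yonghong Yao and Muhammad
Aslam Noor \cite{YN08} proved this for the iteration
\begin{equation}\tag{$\mathsf{mPPA}$}\label{mPPA}
z_{n+1}=\lambda_nu+\gamma_nz_n+\delta_n\J_{c_n}(z_n),
\end{equation}
where $\lambda_n,\gamma_n,\delta_n\in(0,1)$ add up to $1$ (we omit their error terms).

Bruno Dinis and Pedro Pinto \cite{DP19} gave a quantitative analysis of that theorem. Its proof
uses a metric projection, weak compactness and a $\limsup$, and each of these principles could
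lead to bounds of very high complexity. Dinis and Pinto removed all three. They obtained a primitive
recursive rate of metastability, in the sense of Terence Tao \cite{T08}, and a primitive recursive
bound on the number of iterations needed to reach an approximate zero. Later analyses of
Halpern-type algorithms have also produced simple bounds (see e.g.\ \cite{DP21,LP,S,CL,DL}). In the
proof mining program \cite{K08} this is the usual outcome, and Ulrich Kohlenbach calls it
\emph{proof-theoretic tameness} \cite{K20}. Where a more complex bound was extracted, as by
Kohlenbach and Andrei Sipo\c{s} from another argument involving a $\limsup$ \cite{KS}, the analysis
did not decide whether that complexity is necessary.

Here we determine where tameness ends for \eqref{mPPA} with several linear operators. Given maximal
monotone operators $T_1,\dots,T_N$ with resolvents $\J^i_c$, and a \emph{control}
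$(i_n)\subset\{1,\dots,N\}$, consider
\begin{equation}\tag{$\mathsf{mPPA}_N$}\label{alg}
z_{n+1}=\lambda_nu+\gamma_nz_n+\delta_n\J^{i_n}_{c_n}(z_n).
\end{equation}
Anchored iterations with a cyclic control were treated by Heinz Bauschke \cite{B96} (see also
\cite{Hi06}), and a rate of metastability for his theorem is given in \cite{FLP}. We allow the gaps
between two uses of an operator to be unbounded. For linear operators we show that \eqref{alg}
converges strongly to the common zero nearest to $u$, as soon as the sum of the $\lambda_n$ over a
gap tends to zero (Theorem~\ref{ThmConv}).

Our main result concerns the cost of this convergence. Take $\lambda_n=(n+2)^{-\alpha}$, and suppose
that from any time $n$ all the operators are used within $N+n^\theta$ steps. Let $\tau(N,k)$ be the
worst-case number of iterations needed to find a point which every resolvent moves by at most
$\frac1{k+1}$. Theorem~\ref{ThmMain} gives the following picture.
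\begin{center}
\begin{tabular}{c|l}
gaps & growth of $\tau(N,k)$\\ \hline
$\theta<\alpha/2$ & at most polynomial\\
$\theta=\alpha/2$ & at most primitive recursive\\
$\alpha/2<\theta<\alpha$ & finite, but not bounded by any primitive recursive function\\
$\theta\geq\alpha$ & infinite
\end{tabular}
\end{center}
In the third range, $\tau(N,\cdot)$ lies at level $N/2+O(1)$ of the fast-growing hierarchy. For
example, with $\alpha=1$ and $22$ operators, gaps of size $n^{0.49}$ guarantee polynomially many
iterations, while gaps of size $n^{0.51}$ can force a tower of exponentials of height $k$. No
counterfunction occurs in this lower bound, which simply counts evaluations of resolvents. The
examples consist of matrices of norm at most $1$ with a unique common zero and a linear error bound
with an absolute constant. We know of no earlier lower bound of this kind for the iteration
complexity of a proximal algorithm.

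Several ideas are borrowed. The upper bound follows Amemiya and Ando's proof of the weak convergence
of products of projections \cite{AA65} in arguing by induction on the number of operators. It also
uses the pigeonholing of scales familiar from quantitative ergodic theory \cite{T08}, and a case
distinction in the spirit of Paul-\'Emile Maing\'e \cite{M08}. For the lower bound, the idea of
storing many tasks in one operator, on widely separated time scales, comes from the norm-divergent
products of projections of Adam Paszkiewicz, Eva Kopeck\'a and Vladim\'{\i}r M\"uller
\cite{P12,KM14,KP}. Those orbits escape along an orthonormal sequence and may take as long as they
need. Ours have to return to the anchor over and over, at an almost optimal speed. To achieve that
speed we use perfect state transfer on a cube \cite{CDEL}.

The paper is organized as follows. Section~\ref{SecPre} fixes the notation, states the theorems and
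lists the steps of their proofs. Section~\ref{SecRoad} develops the tools. In
Section~\ref{SecQuant} we apply them to \eqref{alg}, obtaining first a rate of metastability
(Subsection~\ref{SecMeta}) and then the upper and lower bounds on $\tau$
(Subsections~\ref{SecUp} and~\ref{SecLow}). Section~\ref{SecFinal} discusses logical consequences
and what remains open.

\section{Preliminaries}\label{SecPre}

Throughout, $H$ is a real Hilbert space and $T_1,\dots,T_N:H\to2^H$ are maximal monotone operators.
Unless stated otherwise they are \emph{linear}, i.e.\ their graphs are subspaces of $H\times H$.
Examples are positive semidefinite matrices, skew-symmetric matrices, and normal cones of closed
subspaces. Affine operators with a common zero reduce to this case by a translation. We write
\[
S:=\bigcap_iT_i^{-1}(0),\qquad \J^i_t:=(\Id+tT_i)^{-1},\qquad \J^i:=\J^i_1,\qquad
\res(x):=\max_i\norm{x-\J^ix}.
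\]
The maps $\J^i_t$ and $\Id-\J^i_t$ are firmly nonexpansive. Standard facts on monotone operators
can be found in \cite{BC}.

Fix $a,c\in\N\setminus\{0\}$ and put $b:=a(c+1)$. A \emph{step of colour $i$} is an operator
\[
R=(1-\rho)\Id+\rho\J^i_t,\qquad\text{with }\rho\in[1/a,1]\text{ and }t\in[1/c,c].
\]
All the steps of one colour are controlled by a single self-adjoint operator.

\begin{lemma}\label{LemStep}
Let $Q_i:=\Id-\frac12(\J^i+(\J^i)^*)$. Then $0\leq Q_i\leq\Id$, and for every step $R$ of colour
$i$ and every $x\in H$,
\begin{enumerate}[$(i)$]
\item $\norm{x-Rx}^2\leq\norm x^2-\norm{Rx}^2$;
\item $\norm{Q_ix}^2\leq b\norm x\norm{x-Rx}$;
\item $\max\{\norm{x-Rx},\norm{x-R^*x}\}\leq b\ip{Q_ix}x^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part $(i)$ holds because $R$ is firmly nonexpansive and fixes $0$. Let $C:=\Id-\J^i$. Both $\Id-2C$
and its adjoint have norm at most $1$, so $\norm{Cx}^2$ and $\norm{C^*x}^2$ are at most
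$\ip{Cx}x=\ip{Q_ix}x$. Hence $0\leq Q_i\leq\Id$ and
$\norm{Q_ix}^2\leq\ip{Q_ix}x\leq\norm x\norm{Cx}$. The resolvent identity
$\J^i_tx=\J^i_s(\frac stx+(1-\frac st)\J^i_tx)$ gives
\[
\norm{x-\J^i_sx}\leq(1+|1-s/t|)\norm{x-\J^i_tx}\qquad\text{and}\qquad
\Id-\J^i_t=C\bigl(\Id+(t-1)\J^i_t\bigr).
\]
The inequality yields $\norm{Cx}\leq b\norm{x-Rx}$ and $\norm{x-Rx}\leq b\norm{Cx}$. Taking
adjoints in the equation yields $\norm{x-R^*x}\leq b\norm{C^*x}$. Parts $(ii)$ and $(iii)$ follow.
\end{proof}

\begin{notation}
A function $g:\N\to\N$ is \emph{monotone} if it is nondecreasing, and $g^{(j)}$ denotes its $j$-th
iterate. For monotone $g$ with $g(n)>n$ we put $g_0:=g$ and $g_{r+1}(n):=g_r^{(n+1)}(n)$. The value
$g_r(n)$ is monotone in $r$ and in $n$. For $g(n)=n+1$ this is the \emph{fast-growing hierarchy}
$(F_r)$.
\end{notation}

Thus $F_2(n)\geq2^n$, and $F_3(n)$ is at least a tower of twos of height $n$. Every primitive
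recursive function is eventually below some $F_r$ evaluated at the largest of its arguments
\cite{SW}.

\subsection{The main results}

Consider the following conditions on the parameters of \eqref{alg}.
\begin{enumerate}[$(H_1)$]
\item $\sum_{n}\lambda_n=\infty$.
\item $\inf_n\delta_n>0$ and $0<\inf_nc_n\leq\sup_nc_n<\infty$.
\item There is a monotone function $\ell$ such that $\{i_n,\dots,i_{n+\ell(n)-1}\}=\{1,\dots,N\}$
for all $n$.
\item $\Lambda_n:=\lambda_n+\dots+\lambda_{n+\ell(n)-1}\to0$.
\end{enumerate}

\begin{theorem}\label{ThmConv}
Let $(z_n)$ be generated by \eqref{alg} with linear operators. If $(H_1)$--$(H_4)$ hold, then
$(z_n)$ converges strongly to the projection of $u$ onto $S$.
\end{theorem}

To measure the cost, fix $\alpha\in(0,1]$ and $\theta>0$, and take
\begin{equation}\label{model}
\lambda_n=(n+2)^{-\alpha},\qquad\gamma_n=\delta_n=\frac{1-\lambda_n}2,\qquad c_n=1,\qquad
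\ell(n)=N+\lfloor n^\theta\rfloor.
\end{equation}
These parameters satisfy the hypotheses of Yao and Noor. Let $\tau(N,k)\in\N\cup\{\infty\}$ be the
least $n$ such that
\[
\exists j\leq n\,\left(\res(z_j)\leq\frac1{k+1}\right)
\]
holds for all $H$, all linear $T_1,\dots,T_N$, all $u,z_0$ of norm at most $1$, and all controls
satisfying $(H_3)$ with this $\ell$. Below, ``large $k$'' means large in terms of $N$, $\alpha$
and $\theta$.

\begin{theorem}\label{ThmMain}
\leavevmode
\begin{enumerate}[$(i)$]
\item If $\theta<\alpha/2$, then $\tau(N,k)\leq2\lceil(18N(k+1))^{2/(\alpha-2\theta)}\rceil$.
\item If $\theta=\alpha/2$, then $\tau$ is bounded by a primitive recursive function of $(N,k)$,
and $\tau(N,k)\leq F_6(k)$ for large $k$.
\item If $\alpha/2<\theta<\alpha$, then $\tau$ is finite. There is $C=C(\alpha,\theta)$ such that,
whenever $r\geq2$ and $N\geq\min\{4r+10,\,2r+C\}$,
\[
F_r(k)\leq\tau(N,k)\leq F_{\lceil N/2\rceil+4}(k)\qquad\text{for large }k.
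\]
In particular, no primitive recursive function bounds $\tau$.
\item If $\theta\geq\alpha$, then $\tau(N,k)=\infty$ for all $N\geq2$ and $k\geq15$.
\end{enumerate}
\end{theorem}

The proofs of Theorem~\ref{ThmConv} and of part $(iii)$ go through the following steps.
\begin{enumerate}[(1)]
\item \underline{Projection argument.} The projection onto the common zeros of a subfamily is
replaced by a spectral cut-off.
\item \underline{Weak compactness.} A product of steps which uses all the colours and loses little
norm is shown to stay almost orthogonal to $u-p$, where $p$ is the approximate projection. Every two
colours cost one level of iteration.
\item \underline{Admissible paths.} We build paths on a sphere which return to the anchor a huge
number of times, subject to orthogonality constraints. Every two colours gain one level of iteration.
\item \underline{From paths to resolvents.} Resolvents of skew operators follow a move of such a
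path in about $D$ steps, with an error of about $1/D$.
\item \underline{The effect of the anchor.} Over one gap the anchor has weight about
$n^{\theta-\alpha}$. When this tends to zero, step~(2) gives convergence. When it exceeds the error
$1/D$ for some $D$ below $n^\theta$, the anchor repairs the errors of step~(4) and keeps the
iterates on the path. This is possible when $\theta>\alpha/2$.
\end{enumerate}

\section{Removing the roadblocks}\label{SecRoad}

The four subsections below carry out steps (1)--(4). In the first two we fix a monotone function
$G$ with $G(m)\geq2^{2^m}$, and we put
\[
\eta:=2^{-N-4},\qquad m_*:=\max\{b,2^{N+4}\}.
\]
Every $\mu\geq m_*$ is at least as large as each of $32$, $6N$, $N^3$, $2^N$ and $1/\eta$, and
satisfies $G(\mu)\geq\mu^{\mu^5}$.

\subsection{Projection argument}

In the next lemma, $y^0_I$ stands in for the projection of $y$ onto $\bigcap_{i\in I}T_i^{-1}(0)$.

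\begin{lemma}\label{LemDec}
Let $r,B,m\in\N$ with $m\geq m_*$ and $1\leq B\leq m$. Let $Y\subset H$ be finite, with
$\sum_{y\in Y}\norm y^2\leq B$. There is $\mu\geq m$ with
\[
\bar\mu:=G_r^{(2)}(\mu)\leq G_r^{(2^{3N+9}B)}(m)
\]
such that, for all $y\in Y$ and $I\subseteq\{1,\dots,N\}$, there is an orthogonal decomposition
$y=y^0_I+y^1_I+y^2_I$ where
\begin{enumerate}[$(i)$]
\item $\norm{y^0_I-Ry^0_I}$ and $\norm{y^0_I-R^*y^0_I}$ are at most $\bar\mu^{-2}$, for every step
$R$ with colour in $I$;
\item $\norm{y^1_I}\leq\eta$;
\item $y^2_I=\sum_{i\in I}Q_iw_{y,I}$ for some $w_{y,I}$ with
$\norm{w_{y,I}}\leq\mu^7\norm y\leq\mu^{15/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E_I$ be the spectral measure of $Q_I:=\sum_{i\in I}Q_i$, and let $m_s:=G_r^{(2s)}(m)$. The
intervals $U_s:=(m_{s+1}^{-7},m_s^{-7}]$ are disjoint, so
$\sum_s\sum_{y,I}\norm{E_I(U_s)y}^2\leq2^NB$. Hence the inner sum is at most $\eta^2$ for some
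$s<2^NB/\eta^2=2^{3N+8}B$. Put $\mu:=m_s$, so that $\bar\mu=m_{s+1}$. Let $y^0_I,y^1_I,y^2_I$ be the
components of $y$ for $[0,\bar\mu^{-7}]$, $U_s$ and $(\mu^{-7},\infty)$, respectively. Then $(ii)$
holds, and $(iii)$ follows by inverting $Q_I$ on the last spectral subspace. By
Lemma~\ref{LemStep}$(iii)$, the norms in $(i)$ are at most
$b\bar\mu^{-7/2}\norm y\leq\bar\mu^{-2}$.
\end{proof}

\subsection{Weak compactness}

\begin{definition}
A \emph{run} is a finite sequence $x_0,\dots,x_n$ with $\norm{x_0}\leq1$, given together with steps
$R_l$ such that $x_{l+1}=R_lx_l$. Its \emph{colours} are those of its steps, and its \emph{loss} is
$\norm{x_0}^2-\norm{x_n}^2$. It is \emph{$m$-quiet} if $n\leq G(m)$ and its loss is at most $1/m$.
It is \emph{short} if $\sum_l\norm{x_{l+1}-x_l}\leq3$.
\end{definition}

Both properties pass to subruns, i.e.\ to blocks of consecutive points. By Lemma~\ref{LemStep}$(i)$,
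each step of an $m$-quiet run moves the point by at most $m^{-1/2}$.

Let $\mathcal R$ be either the class of all runs or the class of short runs. We write
$\mathsf P(j,r)$ for the following statement.
\begin{quote}
For all $m\geq m_*$ and all finite $Y$ with $\sum_{y\in Y}\norm y^2\leq m$, there is $m'\geq m^2$
with $G(m')\leq G_r(m^4)$ such that $|\ip{x_0-x_n}y|\leq1$ for every $y\in Y$ and every $m'$-quiet
run $x_0,\dots,x_n$ in $\mathcal R$ with at most $j$ colours.
\end{quote}
Clearly $\mathsf P(0,0)$ holds, with $m'=m^2$.

\begin{lemma}\label{LemInd}
Assume $\mathsf P(j,r)$. In the situation of Lemma~\ref{LemDec} there is $m'\geq m^2$, with
$G(m')\leq\bar\mu$, such that the following holds. If $x,x'$ are points of an $m'$-quiet run in
$\mathcal R$ whose set of colours $I$ satisfies $1\leq|I|\leq j+2$, then for all $y\in Y$
\[
|\ip{x-x'}y|\leq1\qquad\text{and}\qquad|\ip x{y-y^0_I}|\leq1.
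\]
In particular, $\mathsf P(j+2,r+1)$ holds.
\end{lemma}

\begin{proof}
Let $Y'$ consist of the vectors $N\eta^{-1}Q_iw_{y,I}$, for all $y$, $I$ and $i\in I$. Their squared
norms add up to at most $N^32^N\eta^{-2}\mu^{14}B\leq\mu^{20}$. Applying $\mathsf P(j,r)$ to
$\mu^{20}$ and $Y'$, we get $m'\geq\mu^{40}$ with $G(m')\leq G_r(\mu^{80})\leq\bar\mu$. For the rest
of the proof all runs are $m'$-quiet and in $\mathcal R$, and $y\in Y$ is fixed. By
Lemma~\ref{LemDec}$(i)$, any two points of a run with colours in $I$ satisfy
\begin{equation}\label{low}
|\ip{x-x'}{y^0_I}|\leq\bar\mu\cdot\bar\mu^{-2}\leq\eta.
\end{equation}

Call a run \emph{minimal} if every proper subrun has fewer colours. We claim that every point $x$ of
a minimal run with set of colours $I$, where $1\leq|I|\leq j+2$, satisfies
\begin{equation}\label{high}
|\ip x{y^2_I}|\leq4\eta.
\end{equation}
Let $i\in I$ and consider the functional $\ip\cdot{Q_iw_{y,I}}$. Each step moves the point by at
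most $\mu^{-20}$, so it changes the functional by at most $\eta/N$. The first and the last colour of
a minimal run occur only once in it. So the steps strictly between the first and the last use at
most $j$ colours, and along them the functional varies by at most $\eta/N$, by the choice of $m'$.
At the initial point of a step of colour $i$, Lemma~\ref{LemStep}$(ii)$ bounds its absolute value by
$(b\mu^{-20})^{1/2}\mu^{15/2}\leq\mu^{-2}\leq\eta/N$. It is therefore bounded by $4\eta/N$ on the
whole run. Summing over $i\in I$ gives \eqref{high}.

Let $\omega_h$ be the supremum of $|\ip{x_0-x_n}y|$ over the runs with at most $h$ colours, so that
$\omega_0=0$. Take a run $x_0,\dots,x_n$ with set of colours $I$, where $1\leq|I|=h\leq j+2$. Let $x$
be the end of its longest initial subrun with fewer than $h$ colours, and let $x'$ be the beginning
of its longest final subrun with fewer than $h$ colours. Each of $x,x'$ lies on a minimal subrun
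with set of colours $I$. By \eqref{low}, Lemma~\ref{LemDec}$(ii)$ and \eqref{high}, we have
$|\ip{x-x'}y|\leq\eta+2\eta+8\eta$. Hence $\omega_h\leq2\omega_{h-1}+11\eta$, and so
$\omega_h\leq11\eta2^N=11/16$ for $h\leq\min\{j+2,N\}$. This proves the first inequality.

For the second, let $x'$ lie on a minimal subrun with set of colours $I$. Then
$|\ip{x'}{y-y^0_I}|\leq5\eta$, and so $|\ip x{y-y^0_I}|\leq5\eta+11/16+\eta\leq1$ for every point
$x$ of the run. Finally, for $B=m$ we have $2^{3N+9}B\leq m^4$ and thus
$\bar\mu\leq G_{r+1}(m^4)$, which gives $\mathsf P(j+2,r+1)$.
\end{proof}

For short runs the induction can be bypassed. This will settle the critical case $\theta=\alpha/2$.

\begin{lemma}\label{LemShort}
If $\mathcal R$ is the class of short runs, then $\mathsf P(N,1)$ holds.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{LemDec} with $r=0$ and $B=m$, and put $m':=G(\mu)$. Then $m'\geq m^2$ and
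$G(m')=\bar\mu\leq G_1(m^4)$. Let $q:=\mu^{10}$ and $J:=\mu^3$, so that $m'\geq\mu^2q^{4J}$.

Take a short $m'$-quiet run with at least one step. Parametrize the polygonal line through its points
by a $4$-Lipschitz map $x:[0,1]\to H$, so that each step is traversed affinely on a closed interval
of positive length. If $s$ lies in the interval of a step of colour $i$, then
Lemma~\ref{LemStep}$(ii)$ gives
\begin{equation}\label{nearzero}
\norm{Q_ix(s)}\leq b^{1/2}(m')^{-1/4}+(m')^{-1/2}\leq2q^{-J}.
\end{equation}
For a closed interval $U$, let $I(U)$ be the set of colours of the steps whose intervals meet $U$.
Divide $[0,1]$ into $q^h$ equal intervals, which we call the intervals of generation $h$. The average
of $|I(U)|$ over a generation is nonincreasing in $h$. So for some $h<J$ it drops by at most
$N/J\leq\mu^{-2}$ between generations $h$ and $h+1$. Call an interval of generation $h+1$
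\emph{full} if it has the same colours as its parent. The intervals which are not full have total
length at most $\mu^{-2}$.

Let $y\in Y$, let $U$ be of generation $h$, and let $I:=I(U)$. If $s$ lies in a full child $U'$ of
$U$, then \eqref{nearzero} and Lemma~\ref{LemDec}$(iii)$ give
\[
|\ip{x(s)}{y^2_I}|\leq N(4|U'|+2q^{-J})\mu^{15/2}\leq6N\mu^{15/2}|U|/q\leq\eta|U|.
\]
So between the ends of $U$ the value $\ip{x(s)}{y^2_I}$ changes by at most $2\eta|U|$, plus $4\mu$
times the total length of the children which are not full. Over all $U$ these changes add up to at
most $6\eta$. The changes of $\ip{x(s)}{y^1_{I(U)}}$ add up to at most $4\eta$. Those of
$\ip{x(s)}{y^0_{I(U)}}$ add up to at most $\eta$, since each of the at most $\bar\mu$ steps
contributes at most $\bar\mu^{-2}$. Hence $|\ip{x(0)-x(1)}y|\leq11\eta\leq1$.
\end{proof}

\begin{proposition}\label{PropReg}
Let $\norm u\leq1$, $K\in\N\setminus\{0\}$, $m_0:=\max\{m_*,K^2\}$ and $r:=\lceil N/2\rceil-1$.
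There are $m\geq m_0$, with $G(m)\leq G_r^{(2^{3N+9}K^2)}(m_0)$, and $p\in H$, with $\norm p\leq1$
and $\norm{u-p}\leq1$, such that
\begin{enumerate}[$(i)$]
\item $\norm{p-Rp}\leq G(m)^{-2}$ for every step $R$;
\item $|\ip x{u-p}|\leq1/K$ for every point $x$ of an $m$-quiet run which uses all $N$ colours.
\end{enumerate}
If $(ii)$ is only required for short runs, one can take $r=1$ instead.
\end{proposition}

\begin{proof}
For the class of all runs, $r$ applications of Lemma~\ref{LemInd} give $\mathsf P(2r,r)$, and
$2r+2\geq N$. For short runs we have $\mathsf P(N,1)$. In either case apply Lemma~\ref{LemInd} once
more, to $Y=\{y\}$ with $y:=Ku$, $B=K^2$ and $m_0$. Let $m$ be the resulting number $m'$, and let
$p:=y^0_{\{1,\dots,N\}}/K$.
\end{proof}

\subsection{Admissible paths}

We turn to the lower bound, starting with a geometric construction in which no operators appear.

\begin{definition}
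A \emph{path} is a finite sequence of unit vectors in a finite-dimensional real Hilbert space, in
which consecutive vectors are distinct. A pair $x\to x'$ of consecutive points is a \emph{move},
with \emph{increment} $x'-x$. Each move has a colour, and the moves are divided into consecutive
nonempty groups called \emph{epochs}. The path is \emph{admissible} if the increment of each move is
orthogonal to both ends of every move of the same colour in a later epoch.
\end{definition}

A path with only one epoch is admissible. The next lemma subdivides the epochs as finely as we like,
at the price of two colours. The idea is to replace a move by many turns around a small triangle,
where each turn contributes a small phase.

\begin{lemma}\label{LemRef}
Consider an admissible path in $V$ with colours in $\{1,\dots,M\}$, and cut each of its epochs into
consecutive nonempty \emph{parts}. Let $1/\varepsilon$ be a positive integer. There are a
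finite-dimensional space $W$, a unit vector $e\in W$ and an admissible path in $V\otimes W$, obtained
from the given one as follows.
\begin{enumerate}[$(i)$]
\item Each point $x$ is replaced by $x\otimes w$, where $w$ is a unit vector with
$\norm{w-e}\leq\varepsilon$. The vector $w$ is the same for all the points of a part other than its
first and its last.
\item Each move of colour $j$, in an epoch with $h$ parts, is replaced by at most
$41h/\varepsilon^2$ moves, whose set of colours is $\{j,M+1,M+2\}$.
\item The new epochs are the replacements of the parts.
\end{enumerate}
\end{lemma}

\begin{proof}
Number all the parts consecutively. To an epoch with $h$ parts we attach $q:=13h/\varepsilon^2$ and
$\omega:=\exp(\ii\pi/q)$. Let $g:=1-\varepsilon^2/2$. We need unit vectors
$\vm_s,\vo_s,\va^0_s,\va^1_s,\vb^0_s,\vb^1_s$ for each part $s$, and one further vector $\vm_{s+1}$
for the last part. They are to lie in a complex Hilbert space $W$, whose inner product is linear in
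the first variable. Any two of them are to have inner product $g$, except that
\begin{equation}\label{gram}
\ip{\vb^1_s}{\va^\sigma_t}=\bar\omega g\qquad\text{and}\qquad\ip{\va^1_s}{\vb^\sigma_t}=\omega g
\qquad(\sigma=0,1)
\end{equation}
when $s<t$ are parts of the same epoch. Subtract $g$ from every entry of this Hermitian matrix. The
diagonal entries become $\varepsilon^2/2$. Each row has at most $2h$ other nonzero entries, of
modulus at most $\pi/q$, and $2h\pi/q<\varepsilon^2/2$. So the resulting matrix is positive
definite, and it is the Gram matrix of some family of vectors. Adding $\sqrt g\,e$ to each of them,
where $e$ is a unit vector orthogonal to all of them, gives the required unit vectors. Each of these
satisfies $\norm{w-e}^2=2-2\sqrt g\leq\varepsilon^2$. We form $V\otimes W$ over $\R$, using the real
part of the inner product of $W$.

Let $x\to x'$ be a move of colour $j$ in part $s$, and let $x^\pm:=(x\pm x')/2$. Then $x^+\perp x^-$
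and $\norm{x^+}^2+\norm{x^-}^2=1$, so the following are unit vectors:
\begin{align*}
O_l&:=x^+\otimes\vo_s+x^-\otimes\omega^l\vo_s,\\
A_l&:=x^+\otimes\va^0_s+x^-\otimes\omega^l\va^1_s,\\
B_l&:=x^+\otimes\vb^0_s+x^-\otimes\omega^{l+1}\vb^1_s.
\end{align*}
We replace the move by the moves $O_l\to A_l\to B_l\to O_{l+1}$, for $l=0,\dots,q-1$, with colours
$M+1$, $j$ and $M+2$, respectively. They lead from $O_0=x\otimes\vo_s$ to $O_q=x'\otimes\vo_s$, and
their increments are nonzero because $x^-\neq0$ and $g<1$. At the first point $x$ of the part we add
the move $x\otimes\vm_s\to x\otimes\vo_s$, of colour $M+2$. At its last point $x$ we add
$x\otimes\vo_s\to x\otimes\vm_{s+1}$, of colour $M+1$. As $3q+2\leq41h/\varepsilon^2$, only
admissibility remains to be checked. All spans below are complex.

The moves of colour $M+1$ in part $s$ have their ends in
$V\otimes\operatorname{span}\{\vo_s,\va^0_s,\va^1_s,\vm_{s+1}\}$, and their increments involve only
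differences of these four vectors. Any vector of this quadruple has inner product $g$ with any
vector of the quadruple of another part. This gives the required orthogonality. The same argument
applies to colour $M+2$, with the quadruple $\{\vm_s,\vo_s,\vb^0_s,\vb^1_s\}$.

A new move of colour $j\leq M$ in part $s$ has increment
\[
x^+\otimes(\vb^0_s-\va^0_s)+x^-\otimes\omega^l(\omega\vb^1_s-\va^1_s).
\]
A new move of colour $j$ in a part $t>s$ comes from some move $y\to y'$ of colour $j$. Its ends lie
in $\operatorname{span}_{\R}\{y,y'\}\otimes W_t$, where
$W_t:=\operatorname{span}\{\va^0_t,\va^1_t,\vb^0_t,\vb^1_t\}$. We always have
$\vb^0_s-\va^0_s\perp W_t$. If $s$ and $t$ are parts of the same epoch, then
$\omega\vb^1_s-\va^1_s\perp W_t$ by \eqref{gram}. Otherwise $x^-\perp y,y'$, because the given path
is admissible. In both cases the increment is orthogonal to the two ends.
\end{proof}

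\subsection{From paths to resolvents}

By a \emph{word} in a family of operators we mean a finite product of the corresponding steps
$\frac12(\Id+(\Id+T)^{-1})$. Its \emph{length} is the number of factors.

We want to perform the moves of epoch $t$ by rotations with speed about $1/D_t$. While this happens,
the slower rotations reserved for later epochs also advance, by an angle of about $D_t/D_{t+1}$.
That is far more than the error of about $1/D_t$ which we can afford. We therefore send the relevant
component across a $d$-dimensional cube, modify it at the far vertex, and bring it back. The return
trip undoes the slower rotations, and only a fraction of about $(D_t/D_{t+1})^d$ of the slower
components ever reaches a far vertex.

\begin{lemma}\label{LemReal}
Consider an admissible path in $V$ with $M$ colours, whose epochs are indexed by consecutive
integers $t$. Let $\nu_t$ be the number of moves in epoch $t$. Let $d\geq1$, and let $(D_t)$ be an
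increasing sequence of positive integers with $(2D_t/D_{t+1})^d\leq1/D_t$.
\begin{enumerate}[$(i)$]
\item There are a finite-dimensional space $X$, a unit vector $\xi\in X$, and $2M+2$ skew operators
on $V\otimes X$, of norm at most $2\pi d/\min_tD_t$, with the following property. For each move
$x\to x'$ in epoch $t$ there is a word $\mathcal W$ of length at most $6\nu_tD_t$ such that
\[
\norm{\mathcal W(x\otimes\xi)-x'\otimes\xi}\leq C_0d^2\nu_t/D_t,
\]
where $C_0$ is an absolute constant. Moreover, given one move of each colour, every operator either
occurs in one of their words or vanishes on $V\otimes\xi$.
\item If $D_{t+p}\geq D_t^2$ for all $t$, the same holds with $M+p+2$ operators.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$. For each epoch $t$ take a cube $\{0,1\}^d$ and a cycle $\mathbb Z/\nu_t\mathbb Z$, and
identify the vertex $(1,\dots,1)$ of the cube with the point $0$ of the cycle. Then identify the
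vertices $(0,\dots,0)$ of all the cubes to a single root. Let $X$ be the complex $\ell^2$-space on
the resulting set. Let $\xi$ be the basis vector of the root, and let $\xi_{t,l}$ be that of the
point $l$ of cycle $t$. The space $V\otimes X$ is then a complex Hilbert space, which we also regard
as a real one.

Let $A_t$ be the adjacency operator of cube $t$, extended by zero to $X$. On the cube it is a sum of
$d$ commuting coordinate flips. Hence $\norm{A_t}=d$, and the coefficient of $\xi_{t,0}$ in
$\exp(-\ii sA_t)\xi$ is $(-\ii\sin s)^d$. Let $B_t$ be a Hermitian operator supported on cycle $t$,
with $\norm{B_t}\leq\pi$ and $\exp(-\ii B_t)\xi_{t,l}=\xi_{t,l+1}$. Number the moves of epoch $t$ by
$l=0,\dots,\nu_t-1$. Let $\Pi_{t,l}$ be the projection of $V$ onto the line through the increment of
move $l$, and let $\Xi_{t,l}$ be the projection of $X$ onto $\mathbb C\xi_{t,l}$. Finally, let
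$P_{j,t}$ be the projection of $V$ onto the span of the increments of colour $j$ in epoch $t$. By
admissibility, $P_{j,s}P_{j,t}=0$ for $s\neq t$. Define the Hermitian operators
\[
\mathcal A_j:=\sum_t\frac\pi{2D_t}P_{j,t}\otimes A_t,\qquad
\mathcal B:=\sum_t\frac1{D_t}\Id\otimes B_t,\qquad
\mathcal C:=\sum_{t,l}\frac\pi{D_t}\Pi_{t,l}\otimes\Xi_{t,l}.
\]
The skew operators are $2\ii\mathcal H$, for $\mathcal H$ among
$\pm\mathcal A_1,\dots,\pm\mathcal A_M,\mathcal B,\mathcal C$. The step of $2\ii\mathcal H$ is
$\varphi(\mathcal H)$, where $\varphi(s):=(1+\ii s)/(1+2\ii s)$. For real $s$ we have
$|\varphi(s)|\leq1$ and $|\varphi(s)-e^{-\ii s}|\leq3s^2$. So, on any invariant subspace on which
$\norm{\mathcal H}\leq\beta$,
\begin{equation}\label{unitary}
\norm{\varphi(\mathcal H)^n-\exp(-\ii n\mathcal H)}\leq3n\beta^2.
\end{equation}

Let $x\to x'$ be move $l$ of epoch $t$, let $j$ be its colour, and write $D:=D_t$. Its word is
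\[
\mathcal W:=\varphi(-\mathcal A_j)^D\,\mathcal M\,\varphi(\mathcal A_j)^D,\qquad\text{where}\quad
\mathcal M:=\varphi(\mathcal B)^{(\nu_t-l)D}\varphi(\mathcal C)^D\varphi(\mathcal B)^{lD}.
\]
Let $Z:=\bigl(\bigcap_{s<t}\ker P_{j,s}\bigr)\otimes X_t$, where $X_t$ is spanned by the vertices of
the cubes with index at least $t$. This subspace is invariant under $\mathcal A_j$, whose norm on it
is at most $\pi d/(2D)$. By admissibility it contains $x\otimes\xi$ and $x'\otimes\xi$. Put
$U:=\exp(-\ii D\mathcal A_j)$. By \eqref{unitary}, $\varphi(\pm\mathcal A_j)^D$ is within $8d^2/D$
of $U^{\pm1}$ on $Z$.

Since $x-x'$ lies in the range of $P_{j,t}$, we can write
\begin{align*}
U(x\otimes\xi)&=P_{j,t}x\otimes(-\ii)^d\xi_{t,0}+v+v',\\
U(x'\otimes\xi)&=P_{j,t}x'\otimes(-\ii)^d\xi_{t,0}+v+v',
\end{align*}
with the same vectors $v,v'$. Here $v$ is supported outside all the cycles, while $v'$ is supported
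on the later cycles and satisfies $\norm{v'}\leq(2D_t/D_{t+1})^d\leq1/D$. The word $\mathcal M$
fixes $v$. On cycle $t$ the operators $\mathcal B$ and $\mathcal C$ have norm at most $\pi/D$. By
\eqref{unitary}, $\mathcal M$ is there within $30(\nu_t+1)/D$ of the unitary operator which shifts
by $l$, reflects, and shifts by $\nu_t-l$. At the point $0$ of the cycle this operator acts as the
reflection $\Id-2\Pi_{t,l}$, which maps $x$ to $x'$ and commutes with $P_{j,t}$. Hence
$\mathcal MU(x\otimes\xi)$ is within $(30\nu_t+32)/D$ of $U(x'\otimes\xi)\in Z$. All words are
nonexpansive, so
\[
\norm{\mathcal W(x\otimes\xi)-x'\otimes\xi}\leq(16d^2+30\nu_t+32)/D.
\]
The word has length $(\nu_t+3)D$ and involves each of $\pm\mathcal A_j$, $\mathcal B$ and
$\mathcal C$.

$(ii)$. We dispense with the operators $-\mathcal A_j$. Let $\mathcal O_t$ be the projection of
$V\otimes X$ onto the vectors supported on the vertices with odd coordinate sum in the cubes
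$t,\dots,t+p-1$. For each residue class modulo $p$ we add the operator
$\mathcal Z:=\sum_s\pi\mathcal O_s/D_s$, the sum being over the epochs $s$ in that class. These
operators vanish on $V\otimes\xi$. In $\mathcal W$, replace the factor $\varphi(-\mathcal A_j)^D$ by
$\varphi(\mathcal Z)^D\varphi(\mathcal A_j)^D\varphi(\mathcal Z)^D$, with $\mathcal Z$ belonging to
the class of $t$. The length becomes $(\nu_t+5)D$.

It suffices to show that the new factor is within $O(d^2/D)$ of $U^{-1}$ on $Z$. Let $\mathcal A'$
consist of the terms of $\mathcal A_j$ with index in $[t,t+p)$, and let
$U':=\exp(-\ii D\mathcal A')$ and $\Sigma:=\Id-2\mathcal O_t$. The subspace $Z$ is invariant under
all these operators. On $Z$, the terms of $\mathcal A_j$ and $\mathcal Z$ with index below $t$
vanish, and those with index at least $t+p$ have total norm $O(d/D^2)$. Together with
\eqref{unitary}, this shows that on $Z$ both $U$ and $\varphi(\mathcal A_j)^D$ are within
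$O(d^2/D)$ of $U'$, and $\varphi(\mathcal Z)^D$ is within $O(1/D)$ of $\Sigma$. Every edge of a cube
joins an even vertex to an odd one. Thus $\Sigma\mathcal A'\Sigma=-\mathcal A'$, and so
$\Sigma U'\Sigma=(U')^{-1}$.
\end{proof}

\section{Quantitative analysis}\label{SecQuant}

We now return to \eqref{alg}. By homogeneity we may assume that $\norm u,\norm{z_0}\leq1$, and then
$\norm{z_n}\leq1$ for all $n$. In quantitative form, the conditions $(H_1)$--$(H_4)$ provide
$a,c\in\N\setminus\{0\}$ and monotone functions $L,\ell,\Gamma$ such that
\begin{enumerate}[$(Q_1)$]
\item $\forall k\in\N\,\bigl(\sum_{n=1}^{L(k)}\lambda_n\geq k\bigr)$.
\item $\forall n\in\N\,\bigl(\delta_n\geq(1-\lambda_n)/a\ \wedge\ 1/c\leq c_n\leq c\bigr)$.
\item $\forall n\in\N\,\bigl(\{i_n,\dots,i_{n+\ell(n)-1}\}=\{1,\dots,N\}\bigr)$.
\item $\forall k\in\N\,\forall n\geq\Gamma(k)\,\bigl(\Lambda_n\leq\frac1{k+1}\bigr)$.
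\end{enumerate}
By $(Q_2)$ we can write $z_{n+1}=\lambda_nu+(1-\lambda_n)R_nz_n$, where $R_n$ is a step of colour
$i_n$. For the parameters \eqref{model} we have $R_n=\frac12(\Id+\J^{i_n})$.

\subsection{Metastability of the algorithm}\label{SecMeta}

\begin{theorem}\label{ThmMeta}
Assume $(Q_1)$--$(Q_4)$. Let $k\in\N$ and let $f:\N\to\N$ be monotone. Put $K:=100(k+1)^2$,
$m_0:=\max\{m_*,K^2\}$, $r:=\lceil N/2\rceil-1$, and
\[
n_1(m):=\Gamma(5m),\qquad n_2(m):=L(n_1(m)+K+1)+1,\qquad n_3(m):=n_2(m)+f(n_2(m)).
\]
Let $G$ be a monotone function with $G(m)\geq\max\{2^{2^m},n_3(m),\ell(n_3(m))\}$. Then
\[
\exists n\leq G_r^{(2^{3N+9}K^2)}(m_0)\ \forall j,j'\in[n,n+f(n)]\,
\left(\norm{z_j-z_{j'}}\leq\frac1{k+1}\ \wedge\ \res(z_j)\leq\frac1{k+1}\right).
\]
If $\ell(n)\Lambda_n\leq9/5$ for all $n\geq\Gamma(2)$, one can take $r=1$ instead.
\end{theorem}

\begin{proof}
Take $m$ and $p$ from Proposition~\ref{PropReg}, and write $n_1,n_2,n_3$ for the values at $m$.
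Define
\[
v_0:=\frac{z_0-p}2,\qquad v_{j+1}:=\lambda_j\frac{u-p}2+(1-\lambda_j)R_jv_j.
\]
Then $\norm{v_j}\leq1$. The vectors $e_j:=z_j-p-2v_j$ satisfy $e_0=0$ and
$e_{j+1}=(1-\lambda_j)(R_je_j+R_jp-p)$. Hence
\begin{equation}\label{shadow}
\norm{z_j-p-2v_j}\leq jG(m)^{-2}\leq1/G(m)\qquad\text{for }j\leq n_3.
\end{equation}

Let $n\in[n_1,n_3]$, $n':=n+\ell(n)$ and $\Pi:=\prod_{j=n}^{n'-1}(1-\lambda_j)$. We claim that
\begin{equation}\label{round}
\norm{v_{n'}}^2-\frac2K\leq\Pi\left(\norm{v_n}^2-\frac2K\right).
\end{equation}
Consider the run $x_n:=v_n$, $x_{j+1}:=R_jx_j$, for $n\leq j<n'$. It uses all the colours and has at
most $G(m)$ steps. Moreover $\norm{v_j-x_j}\leq2\Lambda_n$ and $5\Lambda_n\leq1/m$.

Suppose first that its loss exceeds $5\Lambda_n$. Then
\[
\norm{v_{n'}}^2\leq\norm{x_{n'}}^2+4\Lambda_n\leq\norm{v_n}^2-\Lambda_n\leq\Pi\norm{v_n}^2,
\]
which implies \eqref{round}. Otherwise the run is $m$-quiet. By Lemma~\ref{LemStep}$(i)$ we also
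have $\sum_j\norm{x_{j+1}-x_j}\leq(5\ell(n)\Lambda_n)^{1/2}$, so under the additional hypothesis the
run is short. Proposition~\ref{PropReg}$(ii)$ now gives
$\ip{u-p}{v_{j+1}}\leq1/K+2\Lambda_n\leq2/K$ for $n\leq j<n'$. From
$\norm{x+y}^2\leq\norm x^2+2\ip y{x+y}$ we get
\[
\norm{v_{j+1}}^2\leq(1-\lambda_j)\norm{v_j}^2+\lambda_j\ip{u-p}{v_{j+1}}
\leq(1-\lambda_j)\norm{v_j}^2+\lambda_j\frac2K,
\]
and \eqref{round} follows again.

Starting at $n_1$, divide the integers into consecutive intervals of the form $[n,n+\ell(n))$. Let
$j\in[n_2,n_3]$ lie in the interval which starts at $n$. By $(Q_1)$ we have
$\sum_{l=n_1}^{j-1}\lambda_l\geq K+1$, and so $\sum_{l=n_1}^{n-1}\lambda_l\geq K$. Iterating
\eqref{round} gives $\norm{v_n}^2\leq2/K+e^{-K}\leq4/K$. Since
$\norm{v_j}\leq\norm{v_n}+\Lambda_n$, it follows from \eqref{shadow} that
\[
\norm{z_j-p}\leq\frac4{\sqrt K}+\frac2{5m}+\frac1{G(m)}\leq\frac5{\sqrt K}=\frac1{2(k+1)}.
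\]
Also $\res(z_j)\leq\norm{z_j-p}+\res(p)\leq\frac1{k+1}$. So the conclusion holds at
$n_2\leq G(m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmConv}]
By Theorem~\ref{ThmMeta} the sequence $(z_n)$ is metastable, hence Cauchy. Let $z$ be its limit.
Taking for $f$ arbitrarily large constants shows that $\res(z)=0$, i.e.\ $z\in S$. Let $P_S$ be the
projection onto $S$. A linear contraction has the same fixed points as its adjoint, so
$P_SR_n=P_S$. Thus $P_Sz_{n+1}-P_Su=(1-\lambda_n)(P_Sz_n-P_Su)$, and $(H_1)$ gives $z=P_Sz=P_Su$.
\end{proof}

\subsection{Upper bounds on the number of iterations}\label{SecUp}

From now on the parameters are those in \eqref{model}.

\begin{proof}[Proof of Theorem~\ref{ThmMain}$(i)$]
Let $d_j:=\norm{z_j-R_jz_j}=\frac12\norm{z_j-\J^{i_j}z_j}$. By convexity and
Lemma~\ref{LemStep}$(i)$, we have $\norm{z_{j+1}}^2\leq\lambda_j+\norm{z_j}^2-d_j^2$. Put
$n:=\lceil(18N(k+1))^{2/(\alpha-2\theta)}\rceil$ and $h:=\ell(2n)\leq3Nn^\theta$. Then
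$6hn^{-\alpha/2}\leq\frac1{k+1}$, and in particular $h\leq n$. We have
$\sum_{j=n}^{2n-1}d_j^2\leq2n^{1-\alpha}$, and $[n,2n)$ contains at least $n/(2h)$ disjoint intervals
of length $h$. On one of them, say $[j_0,j_0+h)$, we get $\sum d_j^2\leq4hn^{-\alpha}$, and hence
$\sum d_j\leq2hn^{-\alpha/2}$. Every index $i$ equals $i_l$ for some $l$ in this interval. Since
$\norm{z_{j+1}-z_j}\leq d_j+2\lambda_j$,
\[
\norm{z_{j_0}-\J^iz_{j_0}}\leq\norm{z_{j_0}-z_l}+2d_l\leq2\sum d_j+2hn^{-\alpha}
\leq6hn^{-\alpha/2}\leq\frac1{k+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}$(ii)$ and of the upper bound in $(iii)$]
Let $\theta<\alpha$, and fix an integer $s\geq1/(\alpha-\theta)$. For $n\geq1$ we have
$\Lambda_n\leq(N+1)n^{\theta-\alpha}$. So $(Q_1)$--$(Q_4)$ hold with $a=2$, $c=1$, $L(k)=3^{k+1}$ and
$\Gamma(k)=((N+1)(k+1))^s$. Apply Theorem~\ref{ThmMeta} with $f=0$ and $G(m):=2^{2^m}+N+n_2(m)$.
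With $x:=2^{3N+9}K^2\geq m_0$ it gives $\tau(N,k)\leq G_r^{(x)}(x)<\infty$.

For large $k$ we have $G\leq F_3$ on $[m_0,\infty)$, and hence $G_r\leq F_{r+3}$ there. For large
$k$ also $x\leq F_2(k)$. Therefore
\[
\tau(N,k)\leq F_{r+3}^{(x)}(x)\leq F_{r+4}(x)\leq F_{r+4}^{(2)}(k)\leq F_{r+5}(k).
\]
With $r=\lceil N/2\rceil-1$ this is the upper bound in $(iii)$.

If $\theta=\alpha/2$ and $n\geq\Gamma(2)$, then $n^{\alpha/2}\geq3N$, and so
$\ell(n)\Lambda_n\leq(N+n^{\alpha/2})^2n^{-\alpha}\leq16/9<9/5$. We can then take $r=1$. The bound
$G_1^{(x)}(x)$ is primitive recursive in $(N,k)$, and it is at most $F_6(k)$ for large $k$.
\end{proof}

\subsection{Lower bounds on the number of iterations}\label{SecLow}

\begin{proof}[Proof of the lower bound in Theorem~\ref{ThmMain}$(iii)$]
Since $\alpha-\theta<\alpha/2$, we can choose $\kappa\in(0,1)$ with
\begin{equation}\label{kappa}
(1+\kappa)(\alpha-\theta)<\alpha/2.
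\end{equation}
Fix integers $d>1/\kappa$ and $p$ with $(1+\kappa)^p>2$, and let $C:=p+7$. Put
$D_t:=\lceil2^{(1+\kappa)^t}\rceil$. For large $t$ we have $(2D_t/D_{t+1})^d\leq1/D_t$ and
$D_{t+p}\geq D_t^2$.

Let $k$ be large. Let $t_0$ be the largest integer for which $n_0:=\lceil D_{t_0}^{2/\alpha}\rceil$
satisfies $4(n_0^2+1)\leq k$. Since $\kappa<1$, maximality gives $k\leq2^{2^{t_0}}$. As $r\geq2$, we
obtain
\begin{equation}\label{t1}
t_1:=F_{r+1}(t_0)\geq F_r^{(3)}(t_0)\geq F_r(k).
\end{equation}
Below, $o(\cdot)$ refers to $k\to\infty$, uniformly in $t\geq t_0$ and $n\geq n_0$.

\smallskip
\noindent\underline{The path.} Let $e_1,e_2$ be the standard basis of $\R^2$. For each
$t\in[t_0,t_1)$, in order, take three consecutive \emph{laps} $e_1\to e_2\to e_1$. Regard the result
as an admissible path with one colour and one epoch. Call an interval $[t,F_j(t))$ a $j$-block. Thus
$[t_0,t_1)$ is an $(r+1)$-block, the $0$-blocks are the singletons, and a $(j+1)$-block which starts
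at $t$ is the union of $t+1$ consecutive $j$-blocks. Apply Lemma~\ref{LemRef} $r+1$ times, with
$\varepsilon:=1/(10(r+1))$, cutting the epochs along the $r$-blocks, then along the $(r-1)$-blocks,
and so on.

We obtain an admissible path with $M=2r+3$ colours in a space $V=\R^2\otimes W$, and a unit vector
$e\in W$. The path has one epoch for each $t\in[t_0,t_1)$. Every block containing $t$ starts at or
before $t$, so epoch $t$ has
\[
\nu_t\leq6\bigl(41(t+1)/\varepsilon^2\bigr)^{r+1}=D_t^{o(1)}
\]
moves. Each of its three laps uses all the colours and passes through a point of $e_2\otimes W$.
Each lap starts and ends in $e_1\otimes W$, within $1/10$ of $e_1\otimes e$. By
Lemma~\ref{LemRef}$(i)$ the second lap ends where it starts, so it can be repeated at will.

\smallskip
\noindent\underline{The operators.} Let $H_0:=V\otimes X$ be given by Lemma~\ref{LemReal}, and
identify $V$ with $V\otimes\xi$. Let $T_1$ be the orthogonal projection onto
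$e_2\otimes W\otimes X$, and let $T_2:=\Id-T_1$. Add the skew operators of Lemma~\ref{LemReal}.
Depending on which part of that lemma is used, this makes $4r+10$ or $2r+C$ operators in all. We use
the smaller number, and add zero operators until there are $N$.

For a lap of epoch $t$, concatenate the words of its moves. Insert a step of $T_2$ where the lap
meets $e_2\otimes W$, and insert at the beginning a step of each operator which is still missing.
Each inserted step fixes the corresponding point of the path. We obtain a word which contains all
$N$ operators, has length at most $D_t^{1+o(1)}$, and maps the first point of the lap to within
$D_t^{-1+o(1)}$ of its last point.

\smallskip
\noindent\underline{The control.} From time $n_0$ on, divide the integers into consecutive
\emph{rounds} $[n,n+\lfloor n^\theta/3\rfloor)$. Assign the round starting at $n$ to epoch $t$ if
$D_t\leq n^{\alpha/2}<D_{t+1}$, and stop after the last round of epoch $t_1-1$. That round ends
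after time $t_1$. Every epoch receives at least three rounds. Give its first lap to the first of
them, its third lap to the last, and its second lap to all the others. By $\alpha/2<\theta$ and
\eqref{kappa}, the word of the lap given to the round starting at $n$ has
\begin{equation}\label{budget}
\text{length at most }n^{\alpha/2+o(1)}=o(n^\theta)\qquad\text{and}\qquad
\text{error at most }n^{-\frac\alpha{2(1+\kappa)}+o(1)}=o(n^{\theta-\alpha}).
\end{equation}
In each round the control first spells this word, and then stays at the index $1$ until the round
ends. Before and after the rounds the control is cyclic. Every interval $[n,n+\ell(n))$ contains
either a complete round or $N$ consecutive cyclic steps, so $(H_3)$ holds.

\smallskip
\noindent\underline{The iterates.} Let $(y_n)$ be generated by \eqref{alg} in $H_0$, with anchor and
starting point $u_0:=e_1\otimes e$. Consider a round $[n,n')$ whose lap leads from $x$ to $x'$, and
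let $h$ be the length of its word. Since $\norm{y_{j+1}-R_jy_j}\leq2\lambda_j$, we get from
\eqref{budget} that
\[
\norm{y_{n+h}-x'}\leq\norm{y_n-x}+2h\lambda_n+o(n^{\theta-\alpha})
=\norm{y_n-x}+o(n^{\theta-\alpha}).
\]
In the rest of the round $R_jx'=x'$, and so
$\norm{y_{j+1}-x'}\leq\lambda_j/10+(1-\lambda_j)\norm{y_j-x'}$. Let
$\Pi:=\prod_{j=n+h}^{n'-1}(1-\lambda_j)$. Then $1-\Pi=(\frac13+o(1))n^{\theta-\alpha}$, so the error
term above is at most $(1-\Pi)/10$. It follows that
\[
\norm{y_{n'}-x'}-\frac15\leq\Pi\left(\norm{y_n-x}-\frac15\right).
\]
The lap of the next round starts at $x'$, so this inequality can be iterated. In the first round
$\norm{y_{n_0}-x}\leq2$. The product of the factors $\Pi$ up to time $n'$ is at most
$\exp(-\frac12\sum_{j=n_0}^{n'-1}\lambda_j)$, which is $o(1)$ if $n'\geq n_0^2$. For such rounds
$\norm{y_{n'}-x'}\leq2/5$, and hence $\norm{y_{n'}}\geq3/5$. Now
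$\norm{y_{j+1}}\leq\norm{y_j}+\lambda_j$, and the sum of the $\lambda_j$ over a round is $o(1)$. We
conclude that
\begin{equation}\label{far}
\norm{y_j}\geq\frac12\qquad\text{for }n_0^2\leq j\leq t_1.
\end{equation}

To cover the times before $n_0^2$ we add one coordinate. Let $H:=H_0\oplus\R$, let $T_1$ act on $\R$
as the identity, and let the other operators vanish there. Take $u=z_0:=(u_0,1)/\sqrt2$. Then
$z_j=(y_j,\zeta_j)/\sqrt2$, where $\zeta_0=1$ and $\zeta_j\geq\lambda_{j-1}\geq\frac1{j+1}$ for
$j\geq1$. For $i=1,2$ we have $z-\J^iz=T_iz/2$, and $T_1,T_2$ are complementary projections. Thus
\begin{equation}\label{errorbound}
\norm z\leq2\sqrt2\,\res(z)\qquad\text{for all }z\in H.
\end{equation}
So $\res(z_j)\geq\frac1{4(j+1)}\geq\frac1k$ for $j\leq n_0^2$, and \eqref{far} gives
$\res(z_j)\geq\frac18$ for $n_0^2\leq j\leq t_1$. By \eqref{t1}, $\tau(N,k)\geq t_1\geq F_r(k)$.

Finally, a primitive recursive bound on $\tau$ would give a single $r\geq2$ such that, for every
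$N$, we have $\tau(N,k)<F_r(k)$ for large $k$. This fails for $N=4r+10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}$(iv)$]
Take $H=\R$, $T_1=\Id$, $T_2=\dots=T_N=0$ and $u=z_0=1$. Use the index $1$ exactly at the times
$n_0:=0$, $n_{j+1}:=n_j+\ell(n_j)$, and use the other indices cyclically at the remaining times.
Then $(H_3)$ holds, and all the iterates lie in $[0,1]$. At a time $n=n_j$ we have
$z_{n+1}\geq\frac34z_n$. At any other time, $1-z_{n+1}=(1-\lambda_n)(1-z_n)$. Each time $n=n_j$ is
followed by at least $\lfloor n^\alpha\rfloor+1$ steps of the second kind. Their weights add up to
at least $\max\{1,n\}^\alpha(2n+3)^{-\alpha}\geq\frac15$. Hence $z_{n_{j+1}}\geq1-e^{-1/5}>\frac16$.
It follows that $z_n>\frac18$, and so $\res(z_n)>\frac1{16}$, for all $n$.
\end{proof}

\section{Final considerations}\label{SecFinal}

The examples for part $(iii)$ of Theorem~\ref{ThmMain} are not ill-conditioned. Their operators are
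matrices of norm at most $1$. By \eqref{errorbound} the only common zero is $0$, and the residual
bounds the distance to it up to the factor $2\sqrt2$. By \eqref{far}, the iterates nevertheless stay
at distance more than $1/3$ from this solution from time $k$ to time $F_r(k)$, although they converge
to it. By part $(i)$, the cyclic control reaches the required accuracy on the same instances in
polynomially many steps. The example for part $(iv)$, with $\theta=\alpha$, shows that $(H_4)$
cannot be weakened to the boundedness of $(\Lambda_n)$ in Theorem~\ref{ThmConv}.

Let us comment on the logical side. For each fixed $N$, the bound in Theorem~\ref{ThmMeta} is
primitive recursive in the sense of Kleene, like the one found by Dinis and Pinto for a single
operator. Uniformly in $N$, it uses a recursion on functions, $G\mapsto G_r$, and so it belongs to
the fragment $\mathsf T_1$ of G\"odel's primitive recursive functionals. This is the fragment which
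Kohlenbach and Sipo\c{s} use to interpret the approximate $\limsup$ of an arbitrary bounded sequence
\cite{KS}. Theorem~\ref{ThmMain}$(iii)$ shows that here no other proof, and no finer
arithmetization, can lower the complexity to Kleene's class, even for $f=0$.

There is also an independence result. Fix $\alpha=1$ and $\theta=3/4$. The relation
$\tau(N,k)\leq n$ is primitive recursive. Indeed, it depends on finitely many initial pieces of
controls, and compressing the resolvents to the span of the vectors involved bounds the dimension.
What remains is a first-order statement about the real field, to which Tarski's decision procedure
applies. Therefore
\[
\forall N\geq1\ \forall k\ \exists n\ \bigl(\tau(N,k)\leq n\bigr)
\]
is a true $\Pi^0_2$-sentence with no primitive recursive witnessing function. It is thus provable
neither in primitive recursive arithmetic nor in $\mathsf{WKL}_0$ (see \cite[Section~IX.3]{Si}).

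Several questions are left open. We have determined the level of $\tau(N,\cdot)$ only up to an
additive constant, which depends on $\alpha$ and $\theta$. The bounds in parts $(i)$ and $(ii)$ are
not claimed to be optimal. The proof of part $(i)$ applies unchanged to nonlinear maximal monotone
operators with $0\in S$, but Theorem~\ref{ThmMeta} uses linearity in an essential way. Finally, the
dimension of our examples is itself Ackermannian, and we do not know how $\tau$ grows when the
dimension is fixed.

\end{document}
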